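# How Many Itemsets Are Robust Under Subsampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed itemset is robust if it is likely to stay closed when every transaction is kept independently with probability $\alpha$. Robustness, and its special case concept stability, are used to counter pattern explosion, but the evidence for their effect has been experimental. We study the reduction that they guarantee. We bound the number of robust closed itemsets in terms of the Shannon capacity of the Z-channel, evaluated at a sampling rate that is discounted according to the number of items. The exponent is asymptotically exact when the number of items is nearly linear or superpolynomial in the number of transactions, and when $\alpha$ tends to $0$. For other fixed $\alpha$ and polynomially many items it is tight up to an explicit constant factor. For example, $n$ transactions can have $2^n$ closed itemsets, while the maximum number of stable ones is $(5/4)^{n+o(n)}$. With only $n$ items this maximum drops to $2^{(1/e+o(1))\,n\log\log n/\log n}$. Independent noise attains both exponents. We also find the exact exponents for closed itemsets with a large margin and for robust free, totally shattered, and non-derivable itemsets.

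**Keywords:** pattern reduction, robust itemsets, closed itemsets, concept stability, channel capacity

## 1. Introduction

The collection of frequent itemsets of a dataset [Agrawal et al. 1993] is often far larger than the dataset itself. Reporting only closed itemsets [Pasquier et al. 1999] does not help in the worst case, since $n$ transactions over $n$ items can have $2^n$ closed itemsets.

Tatti, Moerchen, and Calders [2014] proposed to report an itemset only if it stays closed, with probability at least $\rho$, in a random subsample of rate $\alpha$. They treated three other properties in the same way, derived a ranking that needs no parameters, and observed substantial reductions on benchmark data. This leaves a basic question. Does robustness prevent pattern explosion, and how many patterns can pass the filter?

In this paper we study this question for $n$ transactions and $K$ items. For $K=n^c$ with $c>1$, we show that the largest possible number of robust closed itemsets lies, up to factors $e^{o(n)}$, between

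$$
e^{\,n\,C(\alpha\theta)}\qquad\text{and}\qquad e^{\,n\,C(1-(1-\alpha)^\theta)},
$$

where $\theta=1-1/c$ and $C$ is the capacity of the Z-channel. With a finer definition of $\theta$, the bounds hold for every $K$ that grows faster than $n/\log n$. The upper exponent is asymptotically exact as $\theta\to0$, as $\theta\to1$, as $\alpha\to0$, and as $\alpha\to1$. For intermediate values a constant-factor gap remains.

Two ideas drive the proofs. First, if there are few items, then an itemset that is robust at rate $\alpha$ can almost be recovered from a subsample of a *lower* rate. Second, in a suitable random dataset the intersection of a random set of transactions is robust, and there are exponentially many different such intersections.

Section 2 reviews earlier work and Section 3 states the results for closed itemsets. We prove the upper bounds in Section 4 and the lower bounds in Section 5, and treat extreme values of $\alpha$ in Section 6. Section 7 covers the other three properties. Sections 8 and 9 contain a discussion and a summary.

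## 2. Related work and motivation

For $\alpha=1/2$, the robustness of a closed itemset is the stability index of formal concept analysis [Kuznetsov 2007]. Much of the theoretical work on these measures concerns their computation [Babin and Kuznetsov 2012; Tatti et al. 2014]. Buzmakov et al. [2017] give a mining algorithm whose running time is governed by the number of itemsets passing the threshold, and note that this number can be exponential. We are not aware of an earlier determination of its growth rate.

A related filter asks that every extension of an itemset lose many transactions. Such itemsets are called strongly closed [Boley et al. 2009] or margin-closed [Moerchen et al. 2011]. If every extension loses at least $\Delta$ transactions, a greedy argument describes the itemset by at most $n/\Delta$ of its items. We show that the resulting bound is too large by a factor of $e$ in the exponent.

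Without a filter, extremal bounds are known for closed itemsets [Prisner 2000; Albano and Chornomaz 2017] and for candidate itemsets [Geerts et al. 2005]. Closed itemsets of random datasets have been counted by Sakurai [2021] and Bodini [2026].

The closest technical work is in information theory. Subsampling the transactions that support an itemset amounts to sending their indicator vector through a Z-channel [Golomb 1980]. Once this is noticed, the case of unlimited $K$ is close to classical results. Our Lemma 4.1 is a list version of the strong converse argument [Wolfowitz 1957], and a matching dataset with exponentially many items can be derived from the codes of Pinsker and Sheverdyaev [1970]. The main work here lies in the dependence on $K$, when exponentially many itemsets must be built from few items.

Closedness also corresponds to the success of the COMP decoder in group testing, where capacity is a known upper bound on the rate [Baldassini et al. 2013]. Translated to our setting, Lemma 1 of Scarlett and Johnson [2020] yields about $\exp(\alpha\theta n/e)$ robust closed itemsets. We use the same kind of random matrix and a similar union bound. Group testing, however, considers a uniformly random itemset. We reach capacity by choosing the transactions at random instead, and our upper bounds hold for every matrix and every family of itemsets.

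## 3. Counting robust itemsets

In this section we fix the notation and state the main results.

### 3.1 Notation and definitions

A dataset $D$ consists of $n$ labelled transactions, each a subset of a set $A$ of $K$ items. We also view $D$ as a binary matrix whose rows are transactions. The *cover* $T(X)$ of an itemset $X\subseteq A$ is the set of transactions containing $X$. For $S\subseteq D$, let $\mathit{com}(S)$ be the set of items common to all transactions of $S$, with $\mathit{com}(\emptyset)=A$.

For $a\notin X$, define the *witness set* $B(X,a)=T(X)\setminus T(\{a\})$. The itemset $X$ is *closed* in $S$ if $S$ meets all its witness sets. Equivalently, $\mathit{com}(S\cap T(X))=X$.

An *$\alpha$-subsample* of a set keeps each element independently with probability $\alpha$. The *robustness* $r(X;D,\alpha)$ is the probability that $X$ is closed in an $\alpha$-subsample of $D$. It is non-decreasing in $\alpha$. Given $0<\rho<1$, we call $X$ *robust* if $r(X;D,\alpha)\ge\rho$.

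The *margin* of $X$ is the size of its smallest witness set, and is infinite for $X=A$. If the margin is at least $\Delta$, the union bound gives

$$
r(X;D,\alpha)\ge 1-K(1-\alpha)^\Delta. \tag{1}
$$

**Example 3.1.** Let the transactions be $1\colon ab$, $2\colon ac$, $3\colon a$, and $4\colon bc$. The itemset $a$ has cover $\{1,2,3\}$ and witness sets $\{2,3\}$ and $\{1,3\}$. Its margin is $2$ and its robustness is $\alpha+(1-\alpha)\alpha^2$.

**Definition 3.2.** Over all datasets with $n$ transactions and $K$ items, let $N=N(n,K,\alpha,\rho)$ be the largest number of robust itemsets. Let $M(n,K,\Delta)$ be the largest number of itemsets with margin at least $\Delta$.

Both numbers are non-decreasing in $n$ and $K$, because we can pad a dataset with rows or columns of ones.

Logarithms are natural, $h$ is the binary entropy function, and $x\sim y$ means $x/y\to1$. An event holds *with high probability* if its probability tends to $1$. We will use the standard estimate

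$$
\binom{K}{\le v}=\sum_{i\le v}\binom Ki\le (eK/v)^v\qquad\text{for real } 0<v\le K. \tag{2}
$$

For $0<\beta<1$, let

$$
z(\beta)=(1-\beta)^{(1-\beta)/\beta}\qquad\text{and}\qquad C(\beta)=\log\bigl(1+\beta z(\beta)\bigr).
$$

This is the capacity of the Z-channel in which a $1$ survives with probability $\beta$. We need only the following elementary facts. Since $\beta z(\beta)=e^{-h(\beta)/\beta}$, the function $C$ is continuous and strictly increasing, and it tends to $\log 2$ as $\beta\to1$. We have $1/e\le z(\beta)\le1$, $C(1/2)=\log(5/4)$, and $C(\beta)\sim\beta/e$ as $\beta\to0$.

For $0<f<1$, we also define

$$
I(f,\beta)=h(\beta f)-f\,h(\beta)=\int_0^{\beta f}\log\frac{1-y}{f-y}\,dy. \tag{3}
$$

Substitution shows that $I(f,\beta)=C(\beta)$ for $f=z(\beta)/(1+\beta z(\beta))$.

### 3.2 The number of robust closed itemsets

Asymptotic statements refer to sequences of parameters in which $\rho$ is fixed and the expected subsample size $\alpha n$ tends to infinity. We write

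$$
\gamma=\log\frac1{1-\alpha},\qquad K_0=\frac{\alpha n}{\log(\alpha n)},\qquad \ell=\log\frac K{K_0},\qquad \theta=\frac{\ell}{\log K}.
$$

If $K=o(K_0)$, then the filter may remove nothing. Indeed, give each item its own $\lfloor n/K\rfloor$ transactions from which it alone is missing. By Eq. 1, all $2^K$ itemsets are then robust. Our main result describes what happens above this threshold.

**Proposition 3.3 (main result).** *Let $\alpha$ be a constant in $(0,1)$ or tend to $0$. Assume that $\alpha n\to\infty$ and $K/K_0\to\infty$. Then*

$$
(1-o(1))\,n\,C(\alpha\theta)\;\le\;\log N\;\le\;(1+o(1))\,n\,C\bigl(1-(1-\alpha)^\theta\bigr).
$$

*The upper bound is attained in each of the following cases.*

1. *If $\theta\to1$, then $\log N\sim n\,C(\alpha)$.*
2. *If $\theta\to0$, then $\log N\sim\gamma\theta n/e$.*
3. *If $\alpha\to0$, then $\log N\sim\alpha\theta n/e$.*

For constant $\alpha$ and $K=n^{c+o(1)}$ we have $\theta\to1-1/c$. For $K=n$ we have $\theta\sim\log\log n/\log n$. Taking $\alpha=1/2$ in cases 1 and 2 gives the two formulas in the abstract. Table I evaluates the bounds in between.

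*Table I. Bounds on $N^{1/n}$ as $n\to\infty$, for $\alpha=1/2$. Without the filter the value is $2$ in every column.*

| $K$ | $n$ | $n^{3/2}$ | $n^2$ | $n^3$ | $n^{10}$ | $n^{\omega(1)}$ |
|---|---|---|---|---|---|---|
| lower | 1 | 1.066 | 1.105 | 1.148 | 1.216 | 1.25 |
| upper | 1 | 1.085 | 1.127 | 1.169 | 1.226 | 1.25 |

The parameter-free order of Tatti et al. [2014] always ranks a larger margin above a smaller one. Hence $M(n,K,\Delta)$ is the last position in this order that an itemset with margin at least $\Delta$ can occupy. Our second result determines it.

**Proposition 3.4.** *Let $\ell_\Delta=\log(K\Delta/n)$. If $\Delta=o(n)$, $\ell_\Delta\to\infty$, and $\ell_\Delta=o(\Delta)$, then*

$$
\log M(n,K,\Delta)\sim\frac{n}{e\Delta}\,\log\frac{K\Delta}{n}.
$$

Two remarks simplify the proof of Proposition 3.3. By passing to subsequences, we may assume that $\theta$ converges. Also, for constant $\alpha$, both $C(\alpha\theta)/\theta$ and $C(1-(1-\alpha)^\theta)/\theta$ extend to positive continuous functions of $\theta\in[0,1]$. Thus both bounds have order $\theta n$, and a small relative change in $\theta$ causes a small relative change in either bound.

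## 4. Bounding the number of patterns

In this section we prove the upper bounds, assuming for now that $\alpha$ is constant.

### 4.1 Recovering itemsets from subsamples

We first show that a family is small if its members can be guessed from subsamples of their covers.

**Lemma 4.1.** *Let $\mathcal F$ be a family of itemsets, $0<\beta<1$, and $p>0$. Assume that each $X\in\mathcal F$ has a collection $G(X)$ of subsets of $T(X)$ that contains a $\beta$-subsample of $T(X)$ with probability at least $p$. If no set belongs to more than $L$ of these collections, then*

$$
|\mathcal F|\le\frac{2L}{p}\exp\left(nC(\beta)+\frac{\sqrt{2\beta n/p}}{1-\beta}\right).
$$

*Proof.* Write $z=z(\beta)$. Then $Q(S)=e^{-nC(\beta)}(\beta z)^{|S|}$ is a probability distribution on the subsets of $D$. Let $P_X$ be the distribution of a $\beta$-subsample of $T(X)$. For $S\subseteq T(X)$,

$$
\frac{P_X(S)}{Q(S)}=e^{nC(\beta)}\,(1-\beta)^{|T(X)|-|S|}\,z^{-|S|}=e^{nC(\beta)}\,(1-\beta)^{|T(X)|-|S|/\beta}.
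$$

Let $w=\sqrt{2\beta n/p}$. By Chebyshev's inequality, the sets with $|S|>\beta|T(X)|+w$ have total $P_X$-probability at most $p/2$. For all other sets, the last factor above is at most $(1-\beta)^{-w/\beta}\le e^{w/(1-\beta)}$. Therefore

$$
Q(G(X))\ge\frac p2\exp\left(-nC(\beta)-\frac{w}{1-\beta}\right).
$$

The lemma follows since $\sum_{X\in\mathcal F} Q(G(X))\le L$. ∎

Taking $\beta=\alpha$, $G(X)=\{S\mid\mathit{com}(S)=X\}$, and $L=1$ gives a bound that holds for every $n$ and $K$.

**Corollary 4.2.** *We have*

$$
N\le\frac2\rho\exp\left(nC(\alpha)+\frac{\sqrt{2\alpha n/\rho}}{1-\alpha}\right).
$$

Given $S\subseteq T(X)$, we say that an item $a\notin X$ is *undetected* if $S$ misses $B(X,a)$. Thus $\mathit{com}(S)$ consists of $X$ and the undetected items.

*Proof of the upper bound in Proposition 3.4.* Fix $\varepsilon>0$ and define $\beta$ by $(1-\beta)^\Delta=e^{-(1+\varepsilon)\ell_\Delta}$. Then $\beta\sim(1+\varepsilon)\ell_\Delta/\Delta\to0$. Let

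$$
v=2K(1-\beta)^\Delta=2(n/\Delta)\,e^{-\varepsilon\ell_\Delta}.
$$

For an itemset $X$ with margin at least $\Delta$, let $G(X)$ contain the subsets of $T(X)$ that leave at most $v$ items undetected. By Markov's inequality we can take $p=1/2$. Since $X$ is determined by $S$ and the undetected items, we can take $L=\binom K{\le v}$. Eq. 2 gives $\log L=O(v\ell_\Delta)=o(\beta n)$.

As $\beta n\to\infty$, Lemma 4.1 implies $\log M\le(1+o(1))\beta n/e$. Now let $\varepsilon\to0$. ∎

### 4.2 Lowering the sampling rate

A robust itemset need not have a large margin. It may have many small witness sets, as long as they overlap. The next lemma shows that, after subsampling at a lower rate, a few extra transactions hit all the small witness sets that were missed. The proof combines two standard devices, two-round exposure and a maximal disjoint family.

**Lemma 4.3.** *Let $r(X;D,\alpha)\ge\rho$, $0<\beta<\alpha$, and $d>0$. Define*

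$$
u=d\left(\frac{1-\beta}{1-\alpha}\right)^{d}\log\frac4\rho\qquad\text{and}\qquad v=\frac4\rho\,K(1-\beta)^d.
$$

*Let $S$ be a $\beta$-subsample of $T(X)$. With probability at least $\rho/2$, there are a set $H$ of at most $u$ transactions and a set $W$ of at most $v$ items such that*

$$
X=\mathit{com}(S\cup H)\setminus W.
$$

*Proof.* Call an item $a\notin X$ *near* if $|B(X,a)|\le d$, and *far* otherwise. All witness sets are non-empty because $\rho>0$. The expected number of undetected far items is at most $K(1-\beta)^d$, so their number exceeds $v$ with probability at most $\rho/4$.

Let $\nu$ be the largest number of pairwise disjoint witness sets of undetected near items. Put $y=(1-\alpha)/(1-\beta)$ and let $S'$ be an independent $(1-y)$-subsample of $T(X)$. Then $S\cup S'$ is an $\alpha$-subsample of $T(X)$.

For $X$ to be closed in $S\cup S'$, the set $S'$ must meet each of the $\nu$ disjoint sets. Given $S$, this has probability at most $(1-y^d)^\nu\le\exp(-\nu y^d)$. With $\nu_0=y^{-d}\log(4/\rho)$, we obtain

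$$
\rho\le\Pr(\nu\le\nu_0)+\rho/4.
$$

Hence, with probability at least $\rho/2$, we have $\nu\le\nu_0$ and at most $v$ far items are undetected.

In this event, let $H$ be the union of the $\nu$ disjoint sets. Then $H\subseteq T(X)$ and $|H|\le d\nu_0=u$. By maximality, $H$ meets the witness set of every undetected near item. Consequently $\mathit{com}(S\cup H)$ consists of $X$ and some undetected far items, which we take as $W$. ∎

**Example 4.4.** In Example 3.1, let $X=a$ and $S=\{1\}$, so that $b$ is undetected. For $d=2$ the item $b$ is near, and we recover $X$ by adding $H=\{2,3\}$. For $d=1$ it is far, and we remove $W=\{b\}$.

*Proof of the upper bound in Proposition 3.3 for constant $\alpha$.* If $\theta\to1$, Corollary 4.2 suffices. Assume that the limit of $\theta$ is below $1$. Then $\log K=(\log K_0)/(1-\theta)$ has order $\log n$, and $\theta n$ has order $K_0\ell$.

Fix a small $\varepsilon>0$ and choose $d$ and $\beta$ such that

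$$
(1-\alpha)^{-d}=K^{1-\varepsilon}\qquad\text{and}\qquad(1-\beta)^d=e^{-(1+\varepsilon)\ell}.
$$

Then $d=O(\log n)$ and $1-\beta=(1-\alpha)^{\theta(1+\varepsilon)/(1-\varepsilon)}$. In particular, $\beta<\alpha$ for small $\varepsilon$ and large $n$. Since $K=K_0e^\ell$, the parameters of Lemma 4.3 satisfy

$$
u=O(K_0^{1-\varepsilon}\log n)\qquad\text{and}\qquad v=(4/\rho)\,K_0e^{-\varepsilon\ell}.
$$

For a robust $X$, let $G(X)$ contain the sets $S\subseteq T(X)$ for which the conclusion of Lemma 4.3 holds. The triple $(S,H,W)$ determines $X$, so we can take $L=\binom n{\le u}\binom K{\le v}$. By Eq. 2,

$$
\log L=O(u\log n)+O(v\ell)=o(K_0\ell)=o(\theta n).
$$

Also $\sqrt{\beta n}=o(\theta n)$. Lemma 4.1 with $p=\rho/2$ now gives $\log N\le nC(\beta)+o(\theta n)$. Letting $\varepsilon\to0$ completes the proof. ∎

## 5. Robust itemsets in noise

In this section we prove the lower bounds, using datasets with independent entries.

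### 5.1 Intersecting transactions

Fix $0<f<1$, and let $\beta=\beta(n)>0$ be bounded away from $1$. Put $s=\lfloor\beta fn\rfloor$ and assume that

$$
K/s\to\infty\qquad\text{and}\qquad\log(K/s)=o(s). \tag{4}
$$

We tune the noise so that the intersection of $s$ transactions has frequency about $f$. Let

$$
\kappa=\log\frac{1-\beta f}{f-\beta f},
$$

which stays between two positive constants. By Eq. 4, for large $n$ the equation $\lambda Ke^{-\lambda s}=\kappa$ has a unique solution with $\lambda s>1$. This solution satisfies

$$
\lambda s\sim\log(K/s)\qquad\text{and}\qquad\lambda\to0. \tag{5}
$$

The *noise dataset* for $(f,\beta)$ has independent entries, each equal to $1$ with probability $e^{-\lambda}$.

**Lemma 5.1.** *In the noise dataset, let $S$ be a fixed set of $s$ transactions and let $X=\mathit{com}(S)$.*

1. *With high probability, $|X|\sim\kappa/\lambda$ and $|T(X)|\sim fn$.*
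2. *Consider a property of itemsets that does not depend on the order of the transactions. If $X$ has it with high probability, then with high probability at least $\exp((1-o(1))\,nI(f,\beta))$ itemsets have it.*

*Proof.* The size of $X$ is binomial with mean $Ke^{-\lambda s}=\kappa/\lambda\to\infty$, so it is concentrated. Given the rows in $S$, every other transaction contains $X$ independently with probability $e^{-\lambda|X|}$, which is $e^{-\kappa}+o(1)$ with high probability. Since $s+(n-s)e^{-\kappa}=fn+O(1)$, the first claim follows.

Choose $f'=f+o(1)$ such that $f'n$ is an integer and $|T(X)|\le f'n$ with high probability. Call a set of $s$ transactions *good* if its intersection has the property and has a cover of size at most $f'n$. By symmetry and Markov's inequality, with high probability at least half of all sets of size $s$ are good.

An itemset is the intersection of at most $\binom{f'n}s$ good sets, because they all lie in its cover. So the number of itemsets with the property is at least $\frac12\binom ns/\binom{f'n}s$. Finally,

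$$
\log\frac{\binom ns}{\binom{f'n}s}=\sum_{i=0}^{s-1}\log\frac{n-i}{f'n-i}=nI(f,\beta)+o(s).
$$

Here replacing $f'$ by $f$ changes each term by $o(1)$. The terms are monotone and lie between positive constants, so we can compare the sum with the integral in Eq. 3. The same bounds show that $nI(f,\beta)$ has order $s$, which proves the second claim. ∎

### 5.2 Polynomially many items

If $\beta<\alpha\theta$, the intersections turn out to be robust.

**Proposition 5.2.** *Fix $\alpha$, $c>1$, and $0<\beta<\alpha(1-1/c)$. Let $K=n^{c+o(1)}$ and $f=z(\beta)/(1+\beta z(\beta))$. With high probability, the noise dataset for $(f,\beta)$ has at least $\exp((1-o(1))\,nC(\beta))$ robust itemsets.*

*Proof.* Eq. 4 holds. Take $S$ and $X$ as in Lemma 5.1 and let $R$ be an $\alpha$-subsample of $T(X)$. With high probability $|R|\sim\alpha fn$. In that case, Eq. 5 gives

$$
\lambda|R|\sim\frac\alpha\beta\,\lambda s\sim\frac{\alpha(1-1/c)}{\beta}\,\log K.
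$$

The constant in front of $\log K$ exceeds $1$, so $Ke^{-\lambda|R|}\to0$.

Condition on $X$, on the columns of its items, and on $R$. A column outside $X$ has its original distribution, conditioned on having a zero in $S$. Hence it has no zero in $R$ with probability at most

$$
\frac{e^{-\lambda|R|}}{1-e^{-\lambda s}}\le2e^{-\lambda|R|}.
$$

By the union bound, $X$ is closed in $R$ with high probability. In other words, the expectation of $1-r(X;D,\alpha)$ tends to $0$. By Markov's inequality, $X$ is robust with high probability. Lemma 5.1 and $I(f,\beta)=C(\beta)$ complete the proof. ∎

### 5.3 Large margins

To obtain the exact constant for margins we need one more step. An intersection may have some small witness sets. We absorb the corresponding items into the itemset, and show that this process stops early.

*Proof of the lower bound in Proposition 3.4.* Fix $0<\varepsilon<1/10$, and let $f=1/e$ and $\beta=(1-2\varepsilon)\ell_\Delta/\Delta$. Then $\beta\to0$, the number $s$ has order $n\ell_\Delta/\Delta$, and $\log(K/s)\sim\ell_\Delta$. So Eq. 4 holds.

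Take $S$ and $X$ as in Lemma 5.1 and put $E=T(X)\setminus S$. By that lemma and Eq. 5, with high probability

$$
|X|=O(n/\Delta)\qquad\text{and}\qquad\lambda|E|\sim\lambda fn\sim\frac{\Delta}{1-2\varepsilon}.
$$

Condition on the rows in $S$ and the columns in $X$, and assume that these estimates hold. The entries in $E\times(A\setminus X)$ are still independent and have their original distribution.

Start with $Y=X$. As long as some item $a\notin Y$ is missing from fewer than $\Delta$ transactions of $E\cap T(Y)$, add $a$ to $Y$. The final itemset has margin at least $\Delta$.

Let $j=\lfloor\varepsilon/\lambda\rfloor$, which has order $n/\Delta$. If the process makes $j$ additions, then there is a set $J$ of $j$ items outside $X$ such that fewer than $j\Delta$ transactions of $E$ have a zero in $J$. For a fixed $J$, the number of such transactions is binomial with mean

$$
|E|\,(1-e^{-\lambda j})\ge(1-\varepsilon/2)\,j\lambda|E|\ge(1+\varepsilon)\,j\Delta
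$$

for large $n$. By the Chernoff bound, it is below $j\Delta$ with probability at most $e^{-c_\varepsilon j\Delta}$, where $c_\varepsilon>0$ depends only on $\varepsilon$. There are at most $(eK/j)^j=e^{j(\ell_\Delta+O(1))}$ choices for $J$. Since $\ell_\Delta=o(\Delta)$, with high probability the process makes fewer than $j$ additions.

Thus, with high probability, $X$ is contained in an itemset of size $O(n/\Delta)$ and margin at least $\Delta$. By Lemma 5.1, with high probability at least $\exp((1-o(1))\,nI(f,\beta))$ itemsets have this property. Eq. 3 gives $I(f,\beta)\sim\beta f\log(1/f)=\beta/e$.

Each of the containing itemsets has only $2^{O(n/\Delta)}=e^{o(\beta n)}$ subsets. Hence $\log M\ge(1-o(1))\beta n/e$, and we let $\varepsilon\to0$. ∎

*Proof of the lower bounds in Proposition 3.3 for constant $\alpha$.* If $\theta$ tends to a limit $\theta_0\in(0,1)$, then $K=n^{c+o(1)}$ with $1-1/c=\theta_0$. We apply Proposition 5.2 and let $\beta$ increase to $\alpha\theta_0$.

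If $\theta\to1$, then $K\ge n^c$ eventually holds for every fixed $c$. We use the monotonicity of $N$ in $K$ and let $c\to\infty$. This gives case 1.

If $\theta\to0$, then $\log K\sim\log n$. Let $\Delta=\lceil\gamma^{-1}\log(K/(1-\rho))\rceil$. By Eq. 1, every itemset with margin at least $\Delta$ is robust. We have $\ell_\Delta=\ell+O(1)$ and $\ell=\theta\log K=o(\Delta)$, so Proposition 3.4 gives

$$
\log N\ge(1-o(1))\,\frac{n\ell}{e\Delta}=(1-o(1))\,\frac{\gamma\theta n}{e}.
$$

This matches the upper bound, since $1-(1-\alpha)^\theta\sim\gamma\theta$, and gives case 2. It also implies the general lower bound, because $\gamma\ge\alpha$. ∎

## 6. Extreme values of $\alpha$

In this section we finish the proof of the main result and then consider rates near $1$.

### 6.1 When $\alpha$ approaches 0

We reduce this case to a constant rate.

*Proof of Proposition 3.3 for $\alpha\to0$.* Since $\alpha\theta\le1-(1-\alpha)^\theta\le\gamma\theta$, both bounds are asymptotic to $\alpha\theta n/e$, uniformly in $\theta$. So it suffices to prove case 3.

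Fix a small $\alpha_0>0$ and let $\gamma_0=-\log(1-\alpha_0)$. We will apply the proposition at rate $\alpha_0$ to $n'=\Theta(\alpha n)$ transactions. This changes $\ell$ by $O(1)$, and hence $\theta$ by a factor $1+o(1)$.

For the upper bound, let $D'$ be an $(\alpha/\alpha_0)$-subsample of $D$ and let $n'=\lceil(1+\alpha_0)\alpha n/\alpha_0\rceil$. With high probability $|D'|\le n'$. The expectation of $r(X;D',\alpha_0)$ is $r(X;D,\alpha)$. Thus, for a robust $X$, the events $|D'|\le n'$ and $r(X;D',\alpha_0)\ge\rho/2$ hold together with probability at least $\rho/4$. Summing over $X$ gives

$$
N(n,K,\alpha,\rho)\le(4/\rho)\,N(n',K,\alpha_0,\rho/2).
$$

For the lower bound, let $j=\lceil\gamma_0/\gamma\rceil$ and $n'=\lfloor n/j\rfloor\sim\alpha n/\gamma_0$. Take a dataset with $n'$ transactions and repeat each of them $j$ times. An $\alpha$-subsample keeps a copy of each original transaction independently with probability at least $\alpha_0$. Hence

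$$
N(n,K,\alpha,\rho)\ge N(n',K,\alpha_0,\rho).
$$

The result for a constant rate now yields

$$
(1-o(1))\,\frac{C(\alpha_0\theta)}{\gamma_0\theta}\le\frac{\log N}{\alpha\theta n}\le(1+o(1))\,(1+\alpha_0)\,\frac{C(1-(1-\alpha_0)^\theta)}{\alpha_0\theta}.
$$

As $\alpha_0\to0$, both outer fractions tend to $1/e$ uniformly in $\theta$. ∎

### 6.2 When $\alpha$ approaches 1

For fixed $\theta>0$, the upper exponent tends to $\log2$ as $\alpha\to1$. The greedy Gilbert–Varshamov construction shows that the true exponent does the same.

**Proposition 6.1.** *Let $K\ge n^c$ for a fixed $c>1$. Then $\liminf_{n\to\infty}n^{-1}\log N$ tends to $\log2$ as $\alpha\to1$.*

*Proof.* Fix $0<\delta<1/4$, and let $b$ be the largest even integer with $2^b\le n^{c-1}$. Greedily choose a family $\mathcal Z$ of $(b/2)$-subsets of a $b$-element set such that $|Z\setminus Z'|>\delta b$ for distinct members. Each choice excludes at most $e^{h(2\delta)b}$ sets, so $|\mathcal Z|\ge2^be^{-h(2\delta)b}/(b+1)$.

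Form $\lfloor n/b\rfloor$ disjoint blocks of $b$ transactions. For each block and each $Z\in\mathcal Z$, create an item that is missing exactly from the copy of $Z$ in that block. This uses at most $n^c$ items.

An itemset with one item per block has margin above $\delta b$. By Eq. 1, it is robust for large $n$ if $\alpha$ is close enough to $1$, depending only on $c$ and $\delta$. There are at least $\exp((\log2-h(2\delta)-o(1))n)$ such itemsets. Since $\delta$ is arbitrary and $N\le2^n$, the claim follows. ∎

## 7. Free, totally shattered, and non-derivable itemsets

In this section we treat the other three properties studied by Tatti et al. [2014]. They are much simpler, and we use the following facts from that paper.

- The probability that $X$ is free in an $\alpha$-subsample is $\prod_{a\in X}(1-(1-\alpha)^{s_a})$, where $s_a$ counts the transactions that contain $X\setminus\{a\}$ but not $a$.
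- An itemset $X$ is totally shattered if all $2^{|X|}$ binary vectors occur on its items.
- An itemset is non-derivable if and only if all vectors of at least one parity occur on its items.

Let $N_f$, $N_s$, and $N_{nd}$ be the analogues of $N$ for these properties.

**Proposition 7.1.** *For constant $\alpha$ and $K/K_0\to\infty$,*

$$
\log N_f\sim\frac{\gamma n\ell}{\log n}\qquad\text{and}\qquad\log N_s\sim\log N_{nd}\sim\log_2n\cdot\log K.
$$

*Proof.* Let $X$ be robustly free and $k=|X|\ge 1$. The numbers $s_a$ count disjoint sets of transactions, so their sum is at most $n$. By convexity,

$$
\rho\le\exp\Bigl(-\sum_{a\in X}e^{-\gamma s_a}\Bigr)\le\exp\bigl(-ke^{-\gamma n/k}\bigr).
$$

This forces $k\le(1+o(1))\gamma n/\log n$, and Eq. 2 gives the upper bound for $N_f$.

For the lower bound, let $\Delta=\lceil\gamma^{-1}\log(n/(1-\rho))\rceil$. Form $k=\lfloor n/\Delta\rfloor$ disjoint blocks of $\Delta$ transactions. For each block, create $\lfloor K/k\rfloor$ items that are missing exactly from that block. Each of the $\lfloor K/k\rfloor^k$ itemsets with one item per block stays free with probability at least $1-k(1-\alpha)^\Delta\ge\rho$.

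A non-derivable itemset satisfies $2^{|X|-1}\le n$, and a totally shattered itemset is non-derivable. This gives the remaining upper bounds. Conversely, let $k=\lfloor\log_2(n/\Delta)\rfloor$. List every vector of length $k$ at least $\Delta$ times, and repeat each column $\lfloor K/k\rfloor$ times. Each of the $\lfloor K/k\rfloor^k$ itemsets with one copy of every column stays totally shattered with probability at least $1-2^k(1-\alpha)^\Delta\ge\rho$. ∎

## 8. Discussion

The two parameters of the filter play different roles. A fixed threshold $\rho$ does not appear in any of our exponents, whereas $\alpha$ controls the exponent for closed and free itemsets. For small $\alpha$, the worst case depends on $n$ only through the subsample size $\alpha n$. This agrees with the observation of Tatti et al. [2014] that larger datasets call for smaller rates.

The four properties also respond differently. For constant $\alpha$ and $\theta\to0$, the exponent for closed itemsets is $1/e$ times the exponent for free itemsets. As $K$ grows, the former saturates at $nC(\alpha)$ while the latter grows without bound. For totally shattered and non-derivable itemsets, the filter leaves the leading term of the exponent unchanged.

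Robustness should not be read as evidence of dependence between items. The datasets of Section 5 are very dense but have independent entries, and they attain the largest possible exponent in cases 1 and 2 of Proposition 3.3.

We have not determined the exponent when $\alpha$ and $\theta$ are both fixed in $(0,1)$. Table I shows the size of the remaining gap for $\alpha=1/2$. Proposition 6.1 shows that the lower bound $C(\alpha\theta)$ cannot be the answer for all $\alpha$.

## 9. Summary

We have bounded the number of closed itemsets that are robust under subsampling by the capacity of a Z-channel at a discounted rate. The exponent is exact for nearly linear and for superpolynomial numbers of items, and for vanishing sampling rates. At any fixed rate, robustness makes the number of closed itemsets of a square dataset subexponential, while $n^{1+\varepsilon}$ items already allow exponentially many. We have also found the exact exponents for large margins and for the other three properties. Closing the gap at intermediate parameters remains open.
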